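\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\ft}[1]{\tilde{\mathbf{#1}}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\xp}{\mathbf{x}^{+}}
\newcommand{\bp}{\mathbf{b}^{\perp}}
\newcommand{\xM}{\mathbf{x}^{\mathrm M}}
\newcommand{\rM}{\mathbf{r}^{\mathrm M}}
\newcommand{\oC}{\omega^{\mathrm C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Range}{\operatorname{Range}}

\title{Near-Optimal Conjugate Direction Methods\\ for Inconsistent Systems}
\author{Claude}
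\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate gradient (CG) and conjugate residual (CR) methods were designed for positive definite systems. Lim, Liu and Roosta showed that on a symmetric inconsistent system, barring breakdown, a correction at the last iteration makes either method return the pseudo-inverse solution. We extend this guarantee from the last iteration to all iterations. Suppose that the non-zero eigenvalues have modulus in $[\mu,L]$, and let $\kappa=L/\mu$. With a damped correction, CR has after $k$ matrix-vector products a Euclidean error at most $\kappa$ times that of the best vector in the $k$th Krylov subspace. This holds for every symmetric matrix, every right-hand side and every $k$, without a breakdown assumption, and no deterministic algorithm achieves a smaller factor. For positive semi-definite matrices, a damped correction of CG attains the factor $\frac{3^{3/4}}{4}\kappa^{3/4}+8\sqrt\kappa$. Its exponent and leading constant are optimal, although $\sqrt\kappa$ suffices for consistent systems. Both methods use spectral bounds, and we prove that without spectral information no factor depending only on the condition number is attainable.
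\end{abstract}

\section{Introduction}

Let $\A\in\mathbb R^{d\times d}$ be symmetric and let $\f b\in\mathbb R^d$. This paper concerns the linear system
\begin{equation}\label{eq:system}
\A\f x=\f b .
\end{equation}
For positive definite $\A$, the standard solvers are the conjugate gradient (CG) method of Hestenes and Stiefel \cite{HS} and the conjugate residual (CR) method of Stiefel \cite{Stiefel}. MINRES, due to Paige and Saunders \cite{PS}, computes the minimum residual iterates for any symmetric matrix. In Neumann problems, kernel regression and Newton-type methods, however, $\A$ may be singular and $\f b$ may lie outside its range. The natural target is then the pseudo-inverse solution $\xp=\A^\dagger\f b$, which none of these methods returns in general.

Lim, Liu and Roosta \cite{LLR} studied CG and CR in this setting. They proved that CG cannot reach a least-squares solution of an inconsistent system. They also proved that, if no zero-curvature direction is met, a correction at termination makes either method return $\xp$ \cite[Theorems 2 and 4]{LLR}. Exactness at termination is likewise known for MINRES-QLP \cite{CPS}, for the method of Forsgren and Odland \cite{FO}, and for the refinement of MINRES by Liu, Milzarek and Roosta \cite{LMR}, which Du, Fan and Wang \cite{DFW} extended to range-symmetric matrices. An older approach keeps all iterates in $\Range(\A)$ \cite{CRZ,FHH,HH,Sidi}. It yields convergence rates, but it searches a smaller space, even when the system happens to be consistent.

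An iterative method is rarely run to termination. We therefore ask how its error after $k$ matrix-vector products compares with
\begin{equation}\label{eq:opt}
\eps_k=\eps_k(\A,\f b)\triangleq\min_{\f x\in\K_k}\|\f x-\xp\|,\qquad
\K_k=\operatorname{Span}\{\f b,\A\f b,\dots,\A^{k-1}\f b\}.
\end{equation}
Such near-optimality bounds are classical for consistent systems. They have recently been obtained for rational matrix functions by Amsel et al.\ \cite{Amsel} and, with the sharp constant, for Stieltjes functions of positive definite matrices by Chen and Persson \cite{CP}. Those results need the singularities of the function to lie away from the spectrum, whereas in an inconsistent system $\f b$ has a component exactly at the pole of $1/t$. We know of no earlier bound in terms of $\eps_k$ for this case.

\subsubsection*{Contributions}
Let the non-zero eigenvalues of $\A$ have modulus in $[\mu,L]$, and put $\kappa=L/\mu$ and $C_0=3^{3/4}/4\approx0.57$.
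\begin{enumerate}[label=(\roman*)]
\item For positive semi-definite (PSD) matrices, we damp the CG correction of \cite{LLR} so that the error is at most $(C_0\kappa^{3/4}+8\sqrt\kappa)\,\eps_k$ at every iteration (Theorem~\ref{thm:cg}).
\item For all symmetric matrices, we give a breakdown-free variant of CR whose error is at most $\kappa\,\eps_k$ at every iteration (Theorem~\ref{thm:cr}).
\item We show that neither $\kappa$ nor the leading term $C_0\kappa^{3/4}$ can be improved by any deterministic algorithm that uses $k$ products (Theorem~\ref{thm:lower}).
\item Our CR variant takes $\mu$ as an input, and our CG variant takes $\mu$ and $L$. We show that some input of this kind is necessary: no algorithm without it has a factor that depends only on the condition number (Theorem~\ref{thm:gap}).
\end{enumerate}
Both methods use one product per iteration and a fixed number of vectors. They return $\xp$ at termination even if the supplied spectral bounds are wrong, so they retain the guarantee of \cite[Theorems 2 and 4]{LLR}. Table~\ref{tab} collects the factors.

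\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
& $\f b\in\Range(\A)$ & \multicolumn{2}{c|}{Arbitrary $\f b$ (this paper)}\\ \cline{2-4}
& Known upper bound & Upper bound & Lower bound\\ \hline
PSD & $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ \cite{CP} & $C_0\kappa^{3/4}+8\kappa^{1/2}$ & $C_0\kappa^{3/4}-k\kappa^{1/4}$\\ \hline
Symmetric & $\kappa$ (Fact~\ref{fact:consistent}) & $\kappa$ & $\kappa\,(k-1)/(k+\kappa)$\\ \hline
\end{tabular}
\caption{Bounds on the best factor $C$ for which $k$ products guarantee an error of at most $C\eps_k$.}\label{tab}
\end{table}

After fixing notation, we recall the consistent case in Section~\ref{sec:review}. Section~\ref{sec:inconsistent} derives and analyzes the two methods, and Section~\ref{sec:lower} proves the lower bounds.

\subsubsection*{Notations and Definitions}
Inner products and norms are Euclidean, arithmetic is exact, and all methods start from $\f x_0=\f0$. We assume $\A\f b\ne\f0$, since otherwise $\xp=\f0$. Any vector splits as $\f v=\ft v+\f v^\perp$, with $\ft v\in\Range(\A)$ and $\A\f v^\perp=\f0$. We write
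\[
w\triangleq\|\bp\|^2 .
\]
This number is not known to the algorithms. The grade $g$ is the least $k$ with $\K_{k+1}=\K_k$.

\begin{definition}[Constant Coefficient]
Each $\f v\in\K_g$ equals $q(\A)\f b$ for a unique polynomial $q$ of degree less than $g$. We set $\ell(\f v)\triangleq q(0)$. The map $\ell$ is linear, and $\f v^\perp=\ell(\f v)\bp$.
\end{definition}

For $k<g$ the vectors $\f b,\dots,\A^k\f b$ are linearly independent. Hence $\A$ is injective on $\K_k$, and
\begin{equation}\label{eq:kernel}
\A\K_k=\{\f v\in\K_{k+1}:\ell(\f v)=0\}.
\end{equation}
For such $k$, let $\xM_k$ be the unique minimizer of $\|\f b-\A\f x\|$ over $\K_k$, and put
\[
\rM_k\triangleq\f b-\A\xM_k,\qquad \omega_k\triangleq\ell(\xM_k).
\]

\begin{assumption}[Spectral Bounds]\label{ass}
Every non-zero eigenvalue $\lambda$ of $\A$ satisfies $0<\mu\le|\lambda|\le L$. We write $\kappa=L/\mu$.
\end{assumption}

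\section{Consistent Systems: Review}\label{sec:review}

Starting from $\f r_0=\f p_0=\f b$, CG computes
\begin{equation}\label{eq:cg}
\begin{aligned}
\alpha_{k-1}&=\frac{\|\f r_{k-1}\|^2}{\lr{\f p_{k-1},\A\f p_{k-1}}},&
\f x_k&=\f x_{k-1}+\alpha_{k-1}\f p_{k-1},&
\f r_k&=\f r_{k-1}-\alpha_{k-1}\A\f p_{k-1},\\
\beta_{k-1}&=\|\f r_k\|^2/\|\f r_{k-1}\|^2,&
\f p_k&=\f r_k+\beta_{k-1}\f p_{k-1}.
\end{aligned}
\end{equation}
The following properties are standard \cite{HS,Greenbaum,GM}. Their proofs use definiteness only on $\K_k$; see also \cite[Property 1]{LLR}.

\begin{fact}\label{fact:cg}
Let $k\le g$ and let $\A$ be positive definite on $\K_k$. Then the first $k$ steps of \eqref{eq:cg} are well defined, and $\f p_0,\dots,\f p_{k-1}$ is an $\A$-conjugate basis of $\K_k$. The iterate $\f x_k$ is the unique vector in $\K_k$ whose residual is orthogonal to $\K_k$, and $\f p_k\perp\A\K_k$. Moreover, $\f r_k=\prod_{i=1}^k(\f I-\A/\vartheta_i)\f b$, where the $\vartheta_i>0$ are the eigenvalues of the compression of $\A$ to $\K_k$.
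\end{fact}

If $\f b\in\Range(\A)$, all errors lie in $\Range(\A)$. MINRES then minimizes $\|\A(\f x-\xp)\|$ over $\K_k$, and for PSD matrices CG minimizes $\|\A^{1/2}(\f x-\xp)\|$. Comparing these norms with the Euclidean one gives the next fact.

\begin{fact}[Near-optimality for Consistent Systems]\label{fact:consistent}
Let $\f b\in\Range(\A)$. Under Assumption~\ref{ass}, the error of MINRES at iteration $k$ is at most $\kappa\,\eps_k$. If $\A$ is PSD, that of CG is at most $\sqrt\kappa\,\eps_k$.
\end{fact}

The exact worst-case factor for CG is $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ \cite[Remark 3]{CP}. For inconsistent systems the argument fails, because neither of the minimized quantities sees the part $\ell(\f x)\bp$ of the error. Indeed, writing $\f x=q(\A)\f b$ and $p(t)=1-tq(t)$ gives
\begin{equation}\label{eq:poly}
\eps_k^2=\min\big\{\|p(\A)\xp\|^2+p'(0)^2\,w\;:\;\deg p\le k,\ p(0)=1\big\}.
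\end{equation}
MINRES ignores the second term, while range-restricted methods force it to vanish. A near-optimal method must balance the two terms without knowing $w$.

\section{Inconsistent Systems}\label{sec:inconsistent}

From now on $\f b$ is arbitrary. When an index $1\le k<g$ is fixed, we abbreviate
\[
\eps=\eps_k,\quad \xM=\xM_k,\quad \f r=\rM_k,\quad \omega=\omega_k,\quad \rho=\|\f r\|,\quad E=\|\ft r\| .
\]
Since $\f r^\perp=\bp$, we have $\rho^2=E^2+w$. The first lemma collects known facts; compare \cite{FO,LMR,LLR}.

\begin{lemma}\label{lem:mr}\hfill
\begin{enumerate}[label=(\alph*)]
\item For $1\le k<g$ and $\f v\in\K_{k+1}$, we have $\lr{\f r,\f v}=\rho^2\ell(\f v)$ and $\lr{\ft r,\f v}=E^2\ell(\f v)$.
\item We have $\xp\in\K_g$. If $w=0$, then $\A$ is injective on $\K_g$. If $w>0$, then $\A\K_g=\A\K_{g-1}$, $\rM_{g-1}=\bp$, and $\xp=\xM_{g-1}-\omega_{g-1}\rM_{g-1}$.
\end{enumerate}
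\end{lemma}
\begin{proof}
(a) We have $\ell(\f r)=1$ and $\f r\perp\A\K_k$. By \eqref{eq:kernel}, $\f v-\ell(\f v)\f r\in\A\K_k$, which gives the first identity. Subtracting $\lr{\bp,\f v}=w\ell(\f v)$ gives the second.

(b) By interpolation on the spectrum, $\xp$ and $\bp$ are polynomials in $\A$ applied to $\f b$, so they lie in $\K_g$. If $w=0$, then $\K_g\subseteq\Range(\A)$. If $w>0$, then $\dim\A\K_g\le g-1=\dim\A\K_{g-1}$. These two spaces therefore coincide, and they contain $\ft b=\A\xp$. Hence $\A\xM_{g-1}=\ft b$ and $\xM_{g-1}=\xp+\omega_{g-1}\bp$.
\end{proof}

\subsection{Conjugate Gradient}

In this subsection $\A$ is PSD and $1\le k<g$. Then $\A$ is positive definite on $\K_k$, so Fact~\ref{fact:cg} applies. Define $\f u\in\K_k$ by
\begin{equation}\label{eq:u}
\lr{\A\f u,\f v}=\ell(\f v)\quad\text{for all }\f v\in\K_k,
\end{equation}
and put
\[
\tau=\ell(\f u)=\lr{\f u,\A\f u}>0,\quad \eta=\|\A\f u\|,\quad
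\Lambda=\rho^2\tau,\quad V=E^2\eta^2,\quad W=w\eta^2 .
\]
The numbers $c_j=\ell(\f p_j)$ satisfy $c_0=1$ and $c_j=1+\beta_{j-1}c_{j-1}$. By conjugacy,
\begin{equation}\label{eq:usum}
\f u=\sum_{j<k}\frac{c_j\f p_j}{\lr{\f p_j,\A\f p_j}},\qquad
\tau=\sum_{j<k}\frac{c_j^2}{\lr{\f p_j,\A\f p_j}},\qquad
\oC\triangleq\ell(\f x_k)=\sum_{j<k}\alpha_jc_j .
\end{equation}
The analysis also uses two quantities that the algorithm cannot compute:
\[
\hat{\f x}=\xM+E^2\f u,\qquad \hat\omega=\ell(\hat{\f x})=\omega+E^2\tau .
\]
The next lemma relates these objects. Its link between $\f p_k$ and the minimum residual goes back to \cite{HS}.

\begin{lemma}\label{lem:ident}
We have $\f x_k=\xM+\rho^2\f u$ and $\A(\hat{\f x}-\xp)\perp\K_k$. Furthermore,
\[
\oC=\omega+\Lambda=\hat\omega+w\tau,\qquad \f p_k=c_k\f r,\qquad
\|\f r_k\|^2=c_k\rho^2,\qquad c_k=1+V+W .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mr}(a) and \eqref{eq:u}, both $\f r-\rho^2\A\f u$ and $\ft r-E^2\A\f u$ are orthogonal to $\K_k$. The former is the residual of $\xM+\rho^2\f u$, which must therefore be $\f x_k$. The latter equals $\A(\xp-\hat{\f x})$. Applying $\ell$ to $\f x_k$ gives the formulas for $\oC$.

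The orthogonal complement of $\A\K_k$ in $\K_{k+1}$ is spanned by $\f r$ and contains $\f p_k$. As $\ell(\f r)=1$, we get $\f p_k=c_k\f r$. It follows that $\|\f r_k\|^2=\lr{\f p_k,\f r_k}=c_k\rho^2\ell(\f r_k)=c_k\rho^2$. Finally, $\f r\perp\A\f u$ gives $\|\f r_k\|^2=\rho^2(1+\rho^2\eta^2)$, and $\rho>0$ because $k<g$.
\end{proof}

Consider the correction
\begin{equation}\label{eq:s}
\f s_k\triangleq\rho^2\f u+\omega\f r=\big(\|\f r_k\|^2\f u+\omega\f p_k\big)/c_k,
\qquad\text{so that}\qquad \f x_k-\f s_k=\xM-\omega\f r .
\end{equation}
We have $c_j=\|\f p_j\|^2/\|\f r_j\|^2$ and $\omega=\lr{\f r,\xM}/\rho^2$. Thus $\f u$ is the auxiliary vector of \cite[Algorithm 3]{LLR}, and $\f x_k-\f s_k$ is what that algorithm returns if it is stopped at step $k$. We will subtract only a fraction of $\f s_k$. Two sets of inequalities determine the fraction.

\begin{lemma}\label{lem:ineq}
Under Assumption~\ref{ass}, the following hold.
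\begin{enumerate}[label=(\alph*)]
\item $\|\ft u\|^2\le\tau\hat\omega$.
\item $\omega>0$, $\Lambda\le c_k\omega$, and $c_k\le1+L\Lambda$.
\item $1+V\le\kappa$.
\item If $\mu\Lambda\ge1$, then $W\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:cg}, $\oC=\sum_i1/\vartheta_i\ge1/\min_i\vartheta_i$. Also $\tau\ge\|\f u\|^2\min_i\vartheta_i$, so $\|\f u\|^2\le\tau\oC$. Subtracting $\|\f u^\perp\|^2=w\tau^2$ gives (a).

The vectors $\ft r$ and $\A\f u$ are orthogonal, with $\lr{\ft u,\ft r}=E^2\tau$ and $\lr{\ft u,\A\f u}=\tau$. Bessel's inequality yields $\|\ft u\|^2\ge E^2\tau^2+\tau^2/\eta^2$. Combining this with (a) and with $\|\ft u\|^2\le\tau/\mu$, we obtain
\begin{equation}\label{eq:bessel}
E^2\tau+\frac{\tau}{\eta^2}=(1+V)\frac{\tau}{\eta^2}\le\min\{\hat\omega,\,1/\mu\}.
\end{equation}
In particular $\omega\ge\tau/\eta^2>0$, and so $\Lambda=(V+W)\tau/\eta^2\le c_k\omega$. Since $\eta^2\le L\tau$, we have $c_k=1+\rho^2\eta^2\le1+L\Lambda$, and \eqref{eq:bessel} gives (c). If $\mu\Lambda\ge1$, then \eqref{eq:bessel} gives $V+W\ge1+V$, which is (d).
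\end{proof}

\begin{lemma}\label{lem:cglow}
Let $\hat{\f e}$ be the projection of $\hat{\f x}-\xp$ onto $\Range(\A)$. Under Assumption~\ref{ass},
\[
\|\hat{\f e}\|\le\sqrt\kappa\,\eps,\qquad
E\sqrt{1+V}\le L\eps,\qquad
\hat\omega\sqrt w\le\sqrt{1+W}\,\eps .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ident}, $\hat{\f x}$ minimizes $\|\A^{1/2}(\f x-\xp)\|$ over $\K_k$. Hence $\lr{\hat{\f e},\A\hat{\f e}}\le L\eps^2$, which gives the first bound. It also gives $\|\A\hat{\f e}\|^2\le L^2\eps^2$. This is the second bound, since $\|\A\hat{\f e}\|^2=\|\ft r-E^2\A\f u\|^2=E^2(1+V)$.

For the third, the vector $\f n=w\A\f u-\bp$ is orthogonal to $\K_k$ by \eqref{eq:u}, so $\lr{\f n,\xp}\le\|\f n\|\eps$. Here $\|\f n\|^2=w(1+W)$, and $\lr{\f n,\xp}=w\lr{\A\f u,\xp}=w\lr{\A\f u,\hat{\f x}}=w\hat\omega$.
\end{proof}

The second bound is informative when $W$ is small, and the third when $W$ is large. The test $\mu\Lambda\ge1$ certifies that $W\ge1$, and in that case we apply the full correction. Otherwise the algorithm cannot tell which case it faces, and we choose a weight that balances the two. This gives Algorithm~\ref{alg:cg}.

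\begin{algorithm}[htbp]
\caption{Conjugate Gradient with Damped Correction}\label{alg:cg}
\begin{algorithmic}[1]
\Require PSD $\A$, $\f b$, and $0<\mu\le L$
\State $\f x_0=\f u_0=\f0$, \ $\f r_0=\f p_0=\f b$, \ $c_0=1$, \ $\tau_0=\oC_0=0$
\For{$k=1,2,\dots$}
\State \textbf{if} $\A\f p_{k-1}=\f0$ \textbf{then return} $\f y_k=\f x_{k-1}-\f s_{k-1}$
\State Compute $\alpha_{k-1},\f x_k,\f r_k,\beta_{k-1},\f p_k$ by \eqref{eq:cg}
\State \textbf{if} $\f r_k=\f0$ \textbf{then return} $\f y_k=\f x_k$
\State $\gamma=c_{k-1}/\lr{\f p_{k-1},\A\f p_{k-1}}$, \ $\f u_k=\f u_{k-1}+\gamma\f p_{k-1}$, \ $\tau_k=\tau_{k-1}+\gamma c_{k-1}$
\State $c_k=1+\beta_{k-1}c_{k-1}$, \ $\oC_k=\oC_{k-1}+\alpha_{k-1}c_{k-1}$
\State $\Lambda_k=\|\f r_k\|^2\tau_k/c_k$, \ $\omega_k=\oC_k-\Lambda_k$, \ $\f s_k=(\|\f r_k\|^2\f u_k+\omega_k\f p_k)/c_k$
\State $\theta_k=1$ if $\mu\Lambda_k\ge1$, and $\theta_k=c_k/(c_k+L\omega_k)$ otherwise
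\State $\f y_k=\f x_k-\theta_k\f s_k$ \Comment{Output after $k$ products}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimality of Algorithm~\ref{alg:cg}]\label{thm:cg}
Let $\A$ be PSD. For any inputs $0<\mu\le L$, Algorithm~\ref{alg:cg} stops at $k=g$ with $\f y_g=\A^\dagger\f b$. Under Assumption~\ref{ass}, for all $1\le k\le g$,
\[
\|\f y_k-\A^\dagger\f b\|\le\Big(\frac{3^{3/4}}4\,\kappa^{3/4}+8\sqrt\kappa\Big)\eps_k .
\]
\end{theorem}
\begin{proof}
Neither stopping test succeeds for $k<g$. The weight $\theta_k$ is well defined because $\omega_k>0$, a conclusion of Lemma~\ref{lem:ineq} that does not involve the inputs $\mu$ and $L$. If $w=0$, then $\f x_g=\xp$ by Fact~\ref{fact:cg} and Lemma~\ref{lem:mr}(b). If $w>0$, then $\f p_{g-1}=c_{g-1}\bp$, so the first test succeeds at $k=g$. In that case $\f y_g=\xp$ by \eqref{eq:s} and Lemma~\ref{lem:mr}(b).

Now let $k<g$, and write $c=c_k$ and $\theta=\theta_k$. Since $\f x_k=\hat{\f x}+w\f u$,
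\[
\f y_k-\xp=\hat{\f e}+(1-\theta)w\ft u-\theta\,(E^2\ft u+\omega\ft r)+(1-\theta)\,\oC\bp .
\]
By Lemma~\ref{lem:ineq}(a) and $\lr{\ft u,\ft r}=E^2\tau\le\hat\omega$,
\[
\|E^2\ft u+\omega\ft r\|^2\le E^2\big(E^2\tau\hat\omega+2\omega E^2\tau+\omega^2\big)
=E^2\big(\hat\omega^2+\omega E^2\tau\big)\le E^2\big(\hat\omega+\tfrac\omega2\big)^2 .
\]
Therefore $\|\f y_k-\xp\|\le\sqrt\kappa\,\eps+S_1+S_2+S_3$, where
\[
S_1=(1-\theta)\,w\sqrt{\tau\hat\omega},\qquad
S_2=\theta E\big(\hat\omega+\tfrac\omega2\big),\qquad
S_3=(1-\theta)\,\oC\sqrt w .
\]
Whenever $W\ge1$, Lemmas~\ref{lem:cglow} and~\ref{lem:ineq}(c) give
\begin{equation}\label{eq:S2}
S_2\le\tfrac32E\hat\omega=\tfrac32\sqrt{V/W}\,\hat\omega\sqrt w
\le\tfrac32\sqrt{V(1+W)/W}\,\eps\le\tfrac3{\sqrt2}\sqrt\kappa\,\eps .
\end{equation}
If $\mu\Lambda\ge1$, then $W\ge1$ and $S_1=S_3=0$, so the claim follows.

Suppose $\mu\Lambda<1$, and put $a=L\omega$ and $\varphi=L\Lambda<\kappa$. Then $\theta=c/(a+c)$. Lemma~\ref{lem:ineq}(b) gives $\varphi\le ac$ and $c\le2\kappa$. The arithmetic-geometric mean inequality gives $\varphi+c^2\ge4\varphi^{1/4}(c^2/3)^{3/4}$ and $a+c\ge2\sqrt{ac}$. Hence
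\begin{equation}\label{eq:amgm}
\frac{\varphi\sqrt c}{a+c}\le\frac{\varphi\,c^{3/2}}{\varphi+c^2}\le C_0\kappa^{3/4},
\qquad \frac{\varphi}{a+c}\le\frac{\sqrt\kappa}2 .
\end{equation}
Using $w\tau\le\Lambda$, $\omega\le\hat\omega$, $1+W\le c$ and the third bound of Lemma~\ref{lem:cglow}, we find
\begin{align*}
S_1&=\frac a{a+c}\sqrt{\frac{w\tau}{\hat\omega}}\;\hat\omega\sqrt w
\le\frac a{a+c}\sqrt{\frac\varphi a}\,\sqrt c\;\eps\le\frac{\sqrt\kappa}2\,\eps,\\
S_3&=\frac{a+\varphi}{a+c}\,\omega\sqrt w\le\Big(1+\frac\varphi{a+c}\Big)\sqrt{1+W}\,\eps .
\end{align*}

If $W\ge1$, then \eqref{eq:amgm} gives $S_3\le(\sqrt{2\kappa}+C_0\kappa^{3/4})\eps$. Together with \eqref{eq:S2}, the coefficient of $\sqrt\kappa\,\eps$ in the total is at most $1+\frac12+\frac3{\sqrt2}+\sqrt2<8$.

If $W<1$, then $S_3\le\sqrt2\,(1+\frac12\sqrt\kappa)\eps\le\frac3{\sqrt2}\sqrt\kappa\,\eps$. Moreover,
\[
\frac c{\sqrt{1+V}}\le\sqrt{1+V}+1\le\min\{\sqrt c+1,\;2\sqrt\kappa\}.
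\]
The second bound of Lemma~\ref{lem:cglow}, together with $\hat\omega\le\omega+\Lambda$ and \eqref{eq:amgm}, now yields
\[
S_2\le\frac c{\sqrt{1+V}}\cdot\frac{\varphi+\frac32a}{a+c}\,\eps
\le\Big(\frac{\varphi(\sqrt c+1)}{a+c}+3\sqrt\kappa\Big)\eps
\le\Big(C_0\kappa^{3/4}+\frac72\sqrt\kappa\Big)\eps .
\]
The coefficient of $\sqrt\kappa\,\eps$ in the total is at most $1+\frac12+\frac72+\frac3{\sqrt2}<8$.
\end{proof}

\subsection{Conjugate Residual}

Now let $\A$ be any symmetric matrix. The two-term form of CR can break down when $\A$ is indefinite, so we use the classical three-term form \cite{Fletcher}; see also \cite{WZ}. Let $\f v_1,\f v_2,\dots$ be the Lanczos vectors of $\A$ started from $\A\f b$. Then $\f v_1,\dots,\f v_k$ is an orthonormal basis of $\A\K_k$. The same recurrence produces vectors $\f d_j\in\K_j$ with $\A\f d_j=\f v_j$ and, by \eqref{eq:kernel}, the numbers $c_j=\ell(\f d_j)$. For $1\le k<g$ we have $\xM=\sum_{j\le k}\lr{\f v_j,\f b}\f d_j$. In this subsection, \eqref{eq:usum} is replaced by
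\[
\f u=\sum_{j\le k}c_j\f d_j,\qquad \tau=\sum_{j\le k}c_j^2>0,\qquad \f z=\f u/\tau .
\]
Then $\ell(\f z)=1$ and $\|\A\f z\|^2=1/\tau$. Put $a=1/(\mu^2\tau)$ and $a'=1/(L^2\tau)$. Under Assumption~\ref{ass} we have $a'\le\|\ft z\|^2\le a$. Since $\|\f z\|^2=w+\|\ft z\|^2$, this brackets the unknown $w$:
\begin{equation}\label{eq:bracket}
\|\f z\|^2-a\;\le\;w\;\le\;\|\f z\|^2-a' .
\end{equation}
The next lemma shows that even the best vector in $\K_k$ pays for the null-space component of $\xM$.

\begin{lemma}\label{lem:crlow}
Under Assumption~\ref{ass}, for $1\le k<g$,
\[
\eps^2\ge\frac{E^2}{L^2}+\omega^2\,\frac{a'w}{a'+w}.
\]
\end{lemma}
\begin{proof}
Let $\f x\in\K_k$ and $t=\ell(\f x)$. Since $\ft r\perp\A\K_k$,
\begin{equation}\label{eq:pyth}
\|\A(\f x-\xp)\|^2=E^2+\|\A(\f x-\xM)\|^2 .
\end{equation}
Expand $\f x-\xM$ in the basis $\f d_1,\dots,\f d_k$. The Cauchy--Schwarz inequality then gives $(t-\omega)^2\le\tau\|\A(\f x-\xM)\|^2$. Hence
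\[
\|\f x-\xp\|^2\ge\frac{\|\A(\f x-\xp)\|^2}{L^2}+wt^2\ge\frac{E^2}{L^2}+a'(t-\omega)^2+wt^2 .
\]
Minimizing over $t$ proves the claim.
\end{proof}

Consider $\f y=\xM-\theta\omega\f z$. By \eqref{eq:pyth},
\begin{equation}\label{eq:crup}
\|\f y-\xp\|^2\le\frac{\|\A(\f y-\xp)\|^2}{\mu^2}+\|\f y^\perp\|^2
=\frac{E^2}{\mu^2}+\omega^2\big(\theta^2a+(1-\theta)^2w\big).
\end{equation}
The right-hand side is smallest at $\theta=w/(w+a)$. Replacing $w$ by the least non-negative value allowed by \eqref{eq:bracket} gives $\theta=\max\{0,\,1-a/\|\f z\|^2\}$. This is the choice in Algorithm~\ref{alg:cr}.

\begin{algorithm}[htbp]
\caption{Conjugate Residual with Damped Correction}\label{alg:cr}
\begin{algorithmic}[1]
\Require symmetric $\A$, $\f b$, and $\mu>0$
\State $\xM_0=\f u_0=\f v_0=\f d_0=\f0$, \ $\rM_0=\f b$, \ $c_0=\omega_0=\tau_0=0$, \ $(\f v,\f d,c)=(\A\f b,\f b,1)$
\For{$k=1,2,\dots$}
\State $\beta_k=\|\f v\|$; \ \textbf{if} $\beta_k=0$ \textbf{then return} $\f y_k=\xM_{k-1}-\omega_{k-1}\rM_{k-1}$
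\State $(\f v_k,\f d_k,c_k)=(\f v,\f d,c)/\beta_k$, \ $\gamma=\lr{\f v_k,\rM_{k-1}}$
\State $\xM_k=\xM_{k-1}+\gamma\f d_k$, \ $\rM_k=\rM_{k-1}-\gamma\f v_k$, \ $\omega_k=\omega_{k-1}+\gamma c_k$
\State \textbf{if} $\rM_k=\f0$ \textbf{then return} $\f y_k=\xM_k$
\State $\f u_k=\f u_{k-1}+c_k\f d_k$, \ $\tau_k=\tau_{k-1}+c_k^2$, \ $\theta_k=\max\{0,\,1-\tau_k/(\mu^2\|\f u_k\|^2)\}$
\State $\f y_k=\xM_k-(\theta_k\omega_k/\tau_k)\f u_k$ \Comment{Output after $k$ products}
\State $\alpha_k=\lr{\f v_k,\A\f v_k}$
\State $(\f v,\f d,c)=(\A\f v_k,\f v_k,0)-\alpha_k(\f v_k,\f d_k,c_k)-\beta_k(\f v_{k-1},\f d_{k-1},c_{k-1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimality of Algorithm~\ref{alg:cr}]\label{thm:cr}
Let $\A$ be symmetric. For any input $\mu>0$, Algorithm~\ref{alg:cr} runs without breakdown and stops at $k=g$ with $\f y_g=\A^\dagger\f b$. Under Assumption~\ref{ass}, for all $1\le k\le g$,
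\[
\|\f y_k-\A^\dagger\f b\|\le\kappa\,\eps_k .
\]
For $k<g$, the error is also at most the computable quantity $\mu^{-2}\sqrt{(1+\mu^2\omega_k^2)/\tau_k}$.
\end{theorem}
\begin{proof}
The Lanczos process has $\beta_k>0$ for $k\le\dim\A\K_g$, and $\beta_k=0$ at the next index. Also $\tau_k\ge c_1^2>0$, and $\f u_k\ne\f0$ because $\ell(\f u_k)=\tau_k$. So no division by zero occurs, and neither stopping test succeeds for $k<g$. By Lemma~\ref{lem:mr}(b), at $k=g$ the first test succeeds if $w>0$ and the second succeeds if $w=0$. In both cases $\f y_g=\xp$.

Let $k<g$, $\theta=\theta_k$ and $N=\|\f z\|^2$. We claim that
\begin{equation}\label{eq:key}
\theta^2a+(1-\theta)^2w\le aw/N .
\end{equation}
If $N\le a$, then $\theta=0$ and this is clear. If $N>a$, then $1-\theta=a/N$, and \eqref{eq:bracket} gives $\theta=(N-a)/N\le w/N$. The left-hand side is then at most $\theta aw/N+(1-\theta)aw/N$, which proves \eqref{eq:key}.

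Now $N\ge a'+w$ by \eqref{eq:bracket}, and $a=\kappa^2a'$. Hence \eqref{eq:crup}, \eqref{eq:key} and Lemma~\ref{lem:crlow} give
\[
\|\f y_k-\xp\|^2\le\frac{E^2}{\mu^2}+\omega^2\,\frac{aw}N
\le\kappa^2\Big(\frac{E^2}{L^2}+\omega^2\,\frac{a'w}{a'+w}\Big)\le\kappa^2\eps^2 .
\]
Finally, $\f z\in\f b-\A\K_k$ by \eqref{eq:kernel}, so the minimality of $\f r$ gives $E^2\le\|\ft z\|^2\le a$. Since $w\le N$, the first inequality above gives $\|\f y_k-\xp\|^2\le a(\mu^{-2}+\omega^2)$, which is the computable bound.
\end{proof}

\begin{remark}[Convergence Rates]
By \eqref{eq:poly}, every residual polynomial gives an error bound for both algorithms, so they benefit from clustered eigenvalues and from small $\bp$. For example, the even polynomial built from the Chebyshev polynomial of $[\mu^2,L^2]$ gives
$\eps_k\le2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor k/2\rfloor}\|\xp\|$, however large $\bp$ is.
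\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{definition}[$n$-product Algorithm]
An $n$-product algorithm is a deterministic procedure that receives $\f b$, chooses vectors $\f v_1,\dots,\f v_n$ one at a time, receives $\A\f v_j$ after each choice, and returns a vector $\f y\in\mathbb R^d$. Neither the queries nor the output need lie in a Krylov subspace.
\end{definition}

We construct an inconsistent system and a consistent one that such an algorithm cannot distinguish. The construction combines the classical relation between moments and Jacobi matrices \cite{GM} with the resisting-oracle argument of Nemirovsky \cite{Nem}.

Let $X=\{0,\xi_1,\dots,\xi_n\}$ and $Y=\{\zeta_0,\dots,\zeta_n\}$ be disjoint sets of $n+1$ real numbers whose points alternate along the line. Let $\pi_X$ and $\pi_Y$ be the monic polynomials with these roots, and let $\Omega=\pi_X\pi_Y$. Put $\nu(t)=1/|\Omega'(t)|$ for $t\in X\cup Y$, and
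\[
S_X=\sum_i\frac1{\xi_i},\qquad S_Y=\sum_j\frac1{\zeta_j},\qquad
\Delta=\Big|\sum_j\zeta_j-\sum_i\xi_i\Big|,\qquad Q=\frac{\prod_j|\zeta_j|}{\prod_i|\xi_i|}.
\]

\begin{lemma}\label{lem:pair}
Let $d\ge2n+1$. For every $n$-product algorithm there are a vector $\f b$ and symmetric matrices $\A_X,\A_Y$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $Z\in\{X,Y\}$, the non-zero eigenvalues of $\A_Z$ are the points of $Z\setminus\{0\}$, and $\|h(\A_Z)\f b\|^2=\sum_{t\in Z}\nu(t)h(t)^2$ for every real function $h$.
\item The algorithm returns the same vector on $(\A_X,\f b)$ and on $(\A_Y,\f b)$.
\item $\|\A_X^\dagger\f b-\A_Y^\dagger\f b\|\ge\sqrt{\nu(0)}\,|S_Y|$.
\item $\eps_n(\A_X,\f b)=|S_X|\big/\big(\sqrt\Delta\prod_i|\xi_i|\big)$ and $\eps_n(\A_Y,\f b)=1\big/\big(\sqrt\Delta\prod_j|\zeta_j|\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By alternation, $\Omega'$ has one sign on $X$ and the opposite sign on $Y$. For a polynomial $h$ of degree at most $2n$, the divided difference $\sum_{t\in X\cup Y}h(t)/\Omega'(t)$ vanishes. So the measures with weights $\nu$ on $X$ and on $Y$ have equal moments up to order $2n$. Let $\f T_X$ and $\f T_Y$ be their Jacobi matrices, of order $n+1$. The first $n$ columns are determined by these moments, so they agree.

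Choose $\f b$ with $\|\f b\|^2$ equal to the common total mass, and put $\f q_1=\f b/\|\f b\|$. When the algorithm asks for $\A\f v_j$, choose a unit vector $\f q_{j+1}$ orthogonal to $\f q_1,\dots,\f q_j,\f v_1,\dots,\f v_j$, and answer
\[
\sum_{i\le j}\lr{\f q_i,\f v_j}\sum_{l\le i+1}(\f T_X)_{li}\,\f q_l .
\]
After $n$ queries, let $\f U=[\f q_1,\dots,\f q_{n+1}]$ and $\A_Z=\f U\f T_Z\f U^\top$. Since $\f q_i\perp\f v_j$ for $i>j$, each answer equals both $\A_X\f v_j$ and $\A_Y\f v_j$. This proves (a) and (b). The agreement of the first $n$ columns also gives $\A_X^j\f b=\A_Y^j\f b$ for $j\le n$.

Let $f(0)=0$ and $f(t)=1/t$ for $t\ne0$. The polynomials of degree at most $n$ that interpolate $f$ on $Y$ and on $X$ are
\[
q_Y(t)=\frac1t\Big(1-\prod_j\Big(1-\frac t{\zeta_j}\Big)\Big),\qquad
q_X(t)=\frac1t\Big(1-(1+S_Xt)\prod_i\Big(1-\frac t{\xi_i}\Big)\Big).
\]
Thus $\A_Y^\dagger\f b=q_Y(\A_Y)\f b=q_Y(\A_X)\f b$. The component of this vector in the null space of $\A_X$ has norm $\sqrt{\nu(0)}\,|q_Y(0)|=\sqrt{\nu(0)}\,|S_Y|$. The vector $\A_X^\dagger\f b$ has no such component, which proves (c).

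For (d) we use a divided-difference formula, as in \cite[Lemma 9]{CP}. In $L^2(Z,\nu)$, the orthogonal complement of the polynomials of degree less than $n$ is spanned by $1/(\nu\pi_Z')$. Hence
\[
\eps_n(\A_Z,\f b)^2=\Big(\sum_{t\in Z}\frac{f(t)}{\pi_Z'(t)}\Big)^2\Big/\sum_{t\in Z}\frac1{\nu(t)\pi_Z'(t)^2}.
\]
The sum in the numerator is the coefficient of $t^n$ in $q_Z$. For $Z=X$, the denominator is $\sum_{t\in X}|\pi_Y(t)/\pi_X'(t)|$. These quotients all have the same sign, and their sum is the coefficient of $t^n$ in $\pi_Y-\pi_X$. The denominator therefore equals $\Delta$. The same argument applies to $Z=Y$.
\end{proof}

Suppose that the algorithm has error at most $C\eps_n$ on both systems. Since $\nu(0)=1/(\prod_i|\xi_i|\prod_j|\zeta_j|)$, Lemma~\ref{lem:pair} and the triangle inequality give
\begin{equation}\label{eq:lower}
C\ge\frac{\sqrt{\Delta Q}\;|S_Y|}{1+Q|S_X|}.
\end{equation}

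\begin{theorem}[Sharpness]\label{thm:lower}
Fix $0<\mu<L$, $k\ge1$ and $d\ge2k+1$. Consider a $k$-product algorithm, which may depend on $\mu$ and $L$.
\begin{enumerate}[label=(\alph*)]
\item If $\|\f y-\xp\|\le C\eps_k$ for all $\f b$ and all PSD $\A$ satisfying Assumption~\ref{ass}, then $C\ge C_0\kappa^{3/4}-k\kappa^{1/4}$.
\item If this holds for all symmetric $\A$ satisfying Assumption~\ref{ass}, then $C\ge\kappa\,(k-1)/(k+\kappa)$.
\end{enumerate}
Consequently, the best factor valid for all $k$ and $d$ is $C_0\kappa^{3/4}+O(\sqrt\kappa)$ for PSD matrices, and exactly $\kappa$ for symmetric matrices.
\end{theorem}
\begin{proof}
We apply \eqref{eq:lower} with $n=k$. Its right-hand side is unchanged by scaling the nodes, so we may take $\mu=1$ and $L=\kappa$.

(a) Since $\sqrt3\,C_0<1$, there is nothing to prove for $\kappa\le3$. For $\kappa>3$, put $\xi=\sqrt{3\kappa}$ and take
\[
0<\zeta_0=1<\xi_1=\xi<\zeta_1<\xi_2<\dots<\xi_k<\zeta_k=\kappa .
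\]
Let all nodes to the right of $\xi_1$ tend to $\kappa$. Then $S_Y\ge1$, $\Delta\to\kappa+1-\xi$, $Q\to\xi/3$ and $QS_X\to\frac13+\frac{k-1}\xi$. Therefore
\[
C\ge\frac{\sqrt{(\kappa-\xi)\xi/3}}{\frac43+\frac{k-1}\xi}
=C_0\kappa^{3/4}\,\frac{\sqrt{1-\xi/\kappa}}{1+\frac{3(k-1)}{4\xi}}
\ge C_0\kappa^{3/4}\Big(1-\sqrt{\frac3\kappa}\Big(1+\frac{k-1}4\Big)\Big),
\]
which is at least $C_0\kappa^{3/4}-k\kappa^{1/4}$.

(b) Take
\[
\zeta_0=-1<0<\zeta_1=1<\xi_1<\dots<\zeta_k<\xi_k=\kappa,
\]
and let all positive nodes other than $\xi_k$ tend to $1$. Then $\Delta\to\kappa$, $Q\to1/\kappa$, $S_Y\to k-1$ and $S_X\to k-1+1/\kappa$. Hence
\[
C\ge\frac{\kappa\,(k-1)}{k-1+\kappa+1/\kappa}\ge\frac{\kappa\,(k-1)}{k+\kappa}.
\]

The last assertion follows from Theorems~\ref{thm:cg} and~\ref{thm:cr}, with $k=1$ in (a) and $k\to\infty$ in (b).
\end{proof}

Fact~\ref{fact:consistent} requires no knowledge of the spectrum. Our last result shows that this feature is lost once inconsistent systems are admitted, even if a fixed number of extra products is allowed.

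\begin{theorem}[Necessity of Spectral Information]\label{thm:gap}
Let $m\ge0$ be an integer and let $\Phi:[1,\infty)\to[0,\infty)$ be non-decreasing. For all sufficiently large $k$ and all $d\ge2(k+m)+1$, no $(k+m)$-product algorithm satisfies
\[
\|\f y-\xp\|\le\Phi\big(\|\A\|\,\|\A^\dagger\|\big)\,\eps_k
\]
for all PSD $\A$ and all $\f b$.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists, and apply Lemma~\ref{lem:pair} with $n=k+m$. Fix nodes $1\le\xi_1<\zeta_1<\dots<\xi_{m+1}<\zeta_{m+1}\le2$ that depend only on $m$. Let $\zeta_0=\delta\in(0,\frac12]$. Place the remaining $2(k-1)$ nodes in $(2,3]$; all limits below are taken as they tend to $3$. The condition numbers of $\A_X$ and $\A_Y$ are at most $3$ and $3/\delta$, so
\begin{equation}\label{eq:tri}
\sqrt{\nu(0)}\,S_Y\le\Phi(3)\,\eps_k(\A_X,\f b)+\Phi(3/\delta)\,\eps_k(\A_Y,\f b).
\end{equation}

Let $\Omega_0$ be the monic polynomial whose roots are the nodes in $[0,2]$. Put
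\[
h_X(t)=\prod_{i>m+1}(1-t/\xi_i),\qquad h_Y(t)=\prod_{j>m+1}(1-t/\zeta_j).
\]
At a root $t$ of $\Omega_0$ we have $\nu(t)\to(3-t)^{-2(k-1)}/|\Omega_0'(t)|$. Hence both $\nu(t)h_X(t)^2$ and $\nu(t)h_Y(t)^2$ tend to $9^{1-k}/|\Omega_0'(t)|$.

In \eqref{eq:poly}, use $p=h_Y$ for the consistent system $(\A_Y,\f b)$. For $(\A_X,\f b)$, use $p(t)=(1-h_X'(0)t)\,h_X(t)$. This polynomial has $p'(0)=0$, and $|p(t)/t|\le k|h_X(t)|$ for $t\ge1$. In each system, $p$ vanishes at the eigenvalues in $(2,3]$. We obtain
\begin{align*}
\limsup\,3^{k-1}\eps_k(\A_X,\f b)&\le k\Big(\sum_{i=1}^{m+1}\frac1{|\Omega_0'(\xi_i)|}\Big)^{1/2}\le Bk,\\
\limsup\,3^{k-1}\eps_k(\A_Y,\f b)&\le\Big(\sum_{j=0}^{m+1}\frac1{\zeta_j^2\,|\Omega_0'(\zeta_j)|}\Big)^{1/2}\triangleq B_\delta .
\end{align*}
Here $B$ can be chosen to depend only on $m$, because $\xi_i-\delta\ge\frac12$, and $B_\delta$ does not depend on $k$. On the other side of \eqref{eq:tri}, we have $S_Y\ge k/3$ and $|\Omega_0'(0)|\le4^{m+1}\delta$. Multiplying \eqref{eq:tri} by $3^{k-1}$ and passing to the limit gives
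\[
\frac k{3\cdot2^{m+1}\sqrt\delta}\le\Phi(3)Bk+\Phi(3/\delta)B_\delta .
\]
Choose $\delta$ so small that the coefficient of $k$ on the left exceeds $\Phi(3)B$. The inequality then fails for all large $k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:gap} applies to the corrected CG and CR methods of \cite{LLR}, to the refined MINRES of \cite{LMR}, to MINRES-QLP \cite{CPS}, to MINARES \cite{MOS}, and to the range-restricted methods of \cite{CRZ,FHH}, for any fixed setting of their tolerances. A sharper analysis of those methods therefore cannot yield Theorem~\ref{thm:cg} or Theorem~\ref{thm:cr}, even with a larger function of the condition number.
\end{remark}

\section{Conclusion}

Damping the correction turns the exactness of CG and CR at termination into near-optimality at every iteration. For symmetric matrices the best possible factor is $\kappa$. For PSD matrices it is asymptotic to $\frac{3^{3/4}}4\kappa^{3/4}$, so admitting inconsistent systems raises the exponent above the value $1/2$ that CG attains on consistent ones. In both settings, a factor independent of the iteration count requires spectral information. All of our results are in exact arithmetic, and the lower bounds concern deterministic algorithms. We have not studied the effect of rounding errors, which the experiments of \cite{LLR} suggest can be severe for CG.

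\end{document}
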